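# Counterexamples to Radó's theorem for elliptic systems

Claude

*Autonomous unpublished manuscript*

Radó's theorem, that a continuous function holomorphic outside its zero set is holomorphic, is shown not to extend to all elliptic systems. Let $L$ be a square elliptic system, homogeneous of order $m$, with constant coefficients. Consider the $C^{m-1}$ functions which satisfy $Lu=0$ wherever some derivative of order $m-1$ is non-zero. Those with compact support are dense among distributions exactly when the system forces no non-zero combination of these derivatives to satisfy a real scalar elliptic equation $Q(\partial)w=0$ of second order. For a single equation in three or more variables, all such functions are solutions if and only if the symbol has a real quadratic factor. The counterexamples have Hölder continuous derivatives of order $m-1$, but for a given $L$ the exponent cannot be close to $1$. The results are applied to first order systems, and to the Euler-Lagrange equations of a strictly convex quadratic functional.

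## 1. Quasi-solutions of an elliptic system

Let $L(\xi)$ be an $N\times N$ matrix of real forms (homogeneous polynomials) of degree $m\ge1$ in $n\ge2$ variables, with $\det L(\xi)\ne0$ for real $\xi\neq0$. Let $L=L(\partial)$ act on $\mathbb R^N$-valued functions. These hypotheses hold throughout, and a complex system is regarded as a real one of twice the size. For $u\in C^{m-1}$, write $u^\sharp=(\partial^\beta u)_{|\beta|=m-1}$, with values in a Euclidean space $J$. Thus $u^\sharp=u$ if $m=1$, and $u^\sharp=u'$ if $m=2$.

DEFINITION 1. A *quasi-solution* on an open set $U$ is a function $u\in C^{m-1}(U)$ such that $Lu=0$ on the open set where $u^\sharp\ne0$. The operator $L$ has *Radó's property* if every quasi-solution, on any $U$, satisfies $Lu=0$ throughout $U$.

Equations are understood in the sense of distributions. A quasi-solution is real-analytic where $u^\sharp\neq0$.

REMARKS. Craven [2, Theorem 3] characterizes stationary $C^1$ functions with vector values by an Euler-Lagrange equation which need hold only outside a "thin" set, of finite surface measure. Other results which disregard a set because it is small are given in [3] and [5]. Radó's property concerns a set of unknown size, determined by the function itself. For an Euler-Lagrange equation this is the critical set.

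Radó [9] proved the property for the Cauchy-Riemann equations. Král [8] showed that a $C^1$ function harmonic outside its zero set is harmonic, and Juutinen and Lindqvist [7] extended this to scalar quasilinear equations. For the question for general elliptic operators, see Tarkhanov [10, Chapter 1]. The answer is known to be positive for systems of Dirac type, and whenever $u^\sharp$ is Lipschitz. I know of no earlier elliptic counterexample.

DEFINITION 2. A *row* is a row vector $\ell(\xi)$ of $N$ real forms of degree $m-1$. Equivalently, it is a linear functional $u^\sharp\mapsto\ell(\partial)u$ on $J$. A row is *harmonic* if $Q\ell L^{-1}$ has polynomial entries for some positive definite real quadratic form $Q$.

Theorem 1 shows that, when zero is the only harmonic row, quasi-solutions can approximate an arbitrary test function. Five lemmas lead to it. The method of repeated small-scale corrections follows Wolff [12] and Aleksandrov and Kargaev [1], whose corrections reduce a harmonic gradient in mean on a boundary. Here each correction must reduce $|u^\sharp|$ at *every* point where it violates the equation. Lemmas 1 to 3 construct such corrections.

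The form $\det L$ has no non-trivial real zero, so its degree $mN$ is even. By [6, Theorem 7.1.20], $\det L(\partial)$ has a fundamental solution $e=e_0+e_1\log|x|$, where $e_0$ and $e_1$ are homogeneous of degree $mN-n$ and $e_1$ is a polynomial. We may take $e$ even, and it is real-analytic for $x\neq0$. Then $E=(\operatorname{adj}L)(\partial)e$ is a two-sided fundamental solution of $L$. Its derivatives of order less than $m$ are locally integrable. Those of order $j\ge m-1$ are homogeneous of degree $m-n-j$ for $x\ne0$. In particular, $K=E^\sharp$ is odd and homogeneous of degree $1-n$.

If $Q\ell L^{-1}$ is polynomial, then $Q(\partial)\ell(\partial)u=0$ for every local solution of $Lu=0$. Conversely, the latter property shows that $Q(\partial)\ell(\partial)E$ is supported at $0$, so $Q\ell L^{-1}$ is polynomial.

Call a bounded measurable function with compact support a *source*. For a source $\nu$, the function $(E*\nu)^\sharp=K*\nu$ is continuous and tends to $0$ at infinity. Since $|K|\le C|x|^{1-n}$ and $|\nabla K|\le C|x|^{-n}$, its Hölder norm of exponent $\frac12$ is bounded in terms of $\|\nu\|_\infty$ and the diameter of the support of $\nu$.

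For Lemmas 1 to 3, fix a row $\ell$ which is not harmonic. Let $P$ be the least common denominator of the entries of $\ell L^{-1}$, and let $d=\deg P$. Since $P$ divides $\det L$, it has no non-trivial real zero, and $d$ is even. Since $\ell L^{-1}$ is non-zero and homogeneous of degree $-1$, we have $d\ne0$. Since $\ell$ is not harmonic, $d\neq2$. Thus $d\ge4$.

For $b\in\mathbb R^N$ outside finitely many proper subspaces, the form $R=P\ell L^{-1}b$, of degree $d-1$, is prime to $P$. Fix such a $b$, and put $k=\ell(\partial)Eb$. This scalar kernel is odd and homogeneous of degree $1-n$, and

$$P(\partial)k=R(\partial)\delta .\tag{1}$$

If $T$ is a form and $T(\partial)k$ vanishes for $x\ne0$, then $T(\partial)k=S(\partial)\delta$ for a polynomial $S$, and (1) gives $TR=PS$. Hence

$$T(\partial)k=0\ \text{ for }x\ne0\quad\Longrightarrow\quad P\text{ divides }T.\tag{2}$$

Call $k*\nu$ the *potential* of a scalar source $\nu$. Let $B$ be the closed unit ball.

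LEMMA 1. *There are a closed ball $B'$, disjoint from $B$, and a source $\nu_0$ vanishing outside $B\cup B'$, whose potential is negative on $\partial B\cup B'$.*

Proof. We first derive a form of the classical fact that polynomial densities on a ball have polynomial potentials inside it (compare [4]). For $|x|<r$,

$$\int_{|y|=r}k(x-y)\,dS(y)=\int_{|\omega|=1}\frac{k(-\omega)}{\cos\vartheta(\omega)}\,d\omega=0 .$$

Here $\vartheta(\omega)$ is the angle between the ray $x+t\omega$ and the normal where it meets the sphere. As in Newton's argument, $\vartheta$ is even and $k$ is odd. Therefore $\int_{|y|<r}k(x-y)|y|^{2j}dy$ is independent of $r>|x|$. As a function of $x\in\mathbb R^n$ it is homogeneous of degree $2j+1$. It is smooth, because the density is smooth near $x$. So it is a polynomial.

Let $g_j=(1-|x|^2)^j1_B$, and let $T_j$ be a form of degree $j$. Then $T_j(\partial)g_j$ is a source. On $B$ its potential is a polynomial of degree at most $j+1$. At infinity its potential is

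$$c_jT_j(\partial)k(x)+O(|x|^{-n-j}),\qquad c_j=\textstyle\int g_j>0,\tag{3}$$

where the first term is homogeneous of degree $1-n-j$.

In the space of forms of degree $j$, choose a complement $\mathcal T_j$ to the multiples of $P$. For large $q$,

$$\dim\bigoplus_{j\le q}\mathcal T_j=\binom{q+n}{n}-\binom{q-d+n}{n}\sim\frac{d\,q^{n-1}}{(n-1)!}.$$

The restrictions to $\partial B$ of polynomials of degree at most $q+1$ form a space of dimension

$$\binom{q+1+n}{n}-\binom{q-1+n}{n}\sim\frac{2q^{n-1}}{(n-1)!}.$$

Since $d>2$, there are $T_j\in\mathcal T_j$, not all zero, such that the potential $w_1$ of $\nu_1=\sum_{j\le q}T_j(\partial)g_j$ vanishes on $\partial B$.

Let $j$ be least with $T_j\ne0$. By (2) and analyticity, there is a unit vector $\omega$ at which neither $k$ nor $T_j(\partial)k$ vanishes. For large $t$, (3) gives $w_1(t\omega)\ne0$, and $k(x-t\omega)$ is non-zero, with one sign, for $x\in B$. Let $B'$ be a small closed ball about $t\omega$. After changing the sign of $\nu_1$ if necessary, $w_1<0$ on $B'$. For one choice of sign, $\pm k*1_{B'}<0$ on $B$. Then $\nu_0=a\nu_1\pm1_{B'}$ has the required property when $a$ is large.

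The next lemma will deal with the interior of $B$.

LEMMA 2. *There are a smooth real function $v$ on $\mathbb R^n$ and a closed set $S$ with non-empty interior, both periodic under a lattice, such that $P(\partial)v=0$ outside $S$ and $R(\partial)v\le-1$ on $S$.*

Proof. Choose a real $\zeta$ with $R(\zeta)\ne0$. Since $P$ and $R$ are coprime, their resultant in the direction $\zeta$ is not identically zero. So there is a real $\xi$, independent of $\zeta$, for which the binary forms

$$p(\sigma,\tau)=P(\sigma\xi+\tau\zeta),\qquad r(\sigma,\tau)=R(\sigma\xi+\tau\zeta)$$

are coprime. We construct $v$ as a doubly periodic function of $s=\xi\cdot x$ and $t=\zeta\cdot x$. Write $p$ and $r$ also for the operators $p(\partial_s,\partial_t)$ and $r(\partial_s,\partial_t)$.

The real polynomial $p(1,\tau)$ has degree $d\ge4$ and no real root. It therefore has two roots $\tau_1,\tau_2$, counted with multiplicity, in the upper half-plane. The functions $e^{is}V(t)$ with $(\partial_t-i\tau_1)(\partial_t-i\tau_2)V=0$ form a two-dimensional space. They are annihilated by $p$, and decay exponentially as $t\to+\infty$. The operator $r$ maps this space onto itself, since $r(1,\tau_j)\ne0$. Taking real parts, we obtain decaying solutions of $pv_1=pv_2=0$ with

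$$rv_1=t\cos s+O(t^2),\qquad rv_2=\cos s+O(t).$$

Put $v_+(s,t)=v_1(s,t)+\varepsilon2^{-d}v_2(2s,2t)$. On the curve $t=-\varepsilon\cos s$,

$$rv_+=-\varepsilon\cos^2s+\tfrac12\varepsilon\cos2s+O(\varepsilon^2)=-\tfrac12\varepsilon+O(\varepsilon^2).$$

Fix $\varepsilon\in(0,\frac14)$ so small that this is negative, and that all the curves $t=c\pm\varepsilon\cos s$ are non-characteristic for $r$. The latter is possible because $r(0,1)\ne0$.

Work on the cylinder $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$, and let $S_0=\{|t|\le2-\varepsilon\cos s\}$. Choose a smooth $v_0$ equal to $v_+(s,t-2)$ for $t\ge1$, and to $-v_+(-s,-t-2)$ for $t\le-1$. Then $pv_0=0$ outside $S_0$. Since $r$ has odd degree, $rv_0<0$ on both components of $\partial S_0$.

We claim that there are $\phi\in C_c^\infty(\operatorname{int}S_0)$ and $\psi\in C_c^\infty(-1,1)$ such that

$$r(v_0+\phi)+\psi(t)<0\quad\text{on }S_0.\tag{4}$$

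Otherwise the Hahn-Banach theorem, applied in $C(S_0)$, gives a probability measure $\mu$ on $S_0$ which annihilates every $r\phi$ and every $\psi(t)$, and satisfies $\int rv_0\,d\mu\ge0$. Being positive, $\mu$ vanishes for $|t|<1$. Also $r\mu=0$ in $\operatorname{int}S_0$.

By Holmgren's theorem [6, Theorem 8.6.5], a distribution solution which vanishes on one side of a non-characteristic curve vanishes near it. So the minimum of $|t|+\varepsilon\cos s$ over $\operatorname{supp}\mu$ cannot be attained in $\operatorname{int}S_0$. Thus $\mu$ is carried by $\partial S_0$, where $rv_0<0$. This contradiction proves (4).

For large $\Lambda$, let $W(t)$ be a $\Lambda$-periodic solution of

$$r(0,1)W^{(d-1)}(t)=\sum_{j\in\mathbb Z}\psi(t-j\Lambda)-\Lambda^{-1}\textstyle\int\psi ,$$

and put

$$v(s,t)=W(t)+\sum_{j\in\mathbb Z}(v_0+\phi)(s,t-j\Lambda),\qquad S=\bigcup_{j\in\mathbb Z}\big(S_0+(0,j\Lambda)\big).$$

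Since $pW$ is a multiple of $\sum\psi'(t-j\Lambda)$, we have $pv=0$ outside $S$. As $\Lambda\to\infty$, $rv$ tends uniformly on $S_0$ to the left side of (4). Fix $\Lambda$ large, and multiply $v$ by a large positive constant.

LEMMA 3. *There are a compact set $X$ with non-empty interior and a source $\nu$ vanishing outside $X$, such that $k*\nu<0$ on $X$ and all moments of $\nu$ of order at most $m$ are zero.*

Proof. Let $w_0=k*\nu_0$. Since $w_0<0$ on $\partial B\cup B'$, there is a non-negative $\chi\in C_c^\infty(\operatorname{int}B)$ such that $w_0-\chi<0$ on a compact neighbourhood $Y$ of $B\cup B'$. For large $\lambda$, put $v_\lambda(x)=\lambda^{1-d}\chi(x)v(\lambda x)$ and $S_\lambda=\lambda^{-1}S$. Then, using (1),

$$P(\partial)v_\lambda=\lambda\chi\cdot(P(\partial)v)(\lambda x)+e_\lambda,$$

$$k*P(\partial)v_\lambda=R(\partial)v_\lambda=\chi\cdot(R(\partial)v)(\lambda x)+O(\lambda^{-1}),$$

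where the $e_\lambda$ are uniformly bounded and supported in $B$.

Let $f_\lambda=\nu_0+e_\lambda$. In each period cell of $S_\lambda$, spread the integral of $f_\lambda$ uniformly over the part of the cell lying in $S_\lambda$, and call the result $\tilde f_\lambda$. The differences $\tilde f_\lambda-f_\lambda$ are uniformly bounded, are supported in a fixed ball, and tend weakly to zero. Their potentials are equicontinuous, and so tend to zero uniformly on $Y$. For large $\lambda$ the source

$$\nu=\nu_0+P(\partial)v_\lambda+(\tilde f_\lambda-f_\lambda)=\lambda\chi\cdot(P(\partial)v)(\lambda x)+\tilde f_\lambda$$

vanishes outside $X=Y\cap S_\lambda$, which has non-empty interior. On $X$ we have $k*\nu\le w_0-\chi+o(1)<0$.

It remains to adjust the moments. Let $w=k*\nu$. Since $k$ is odd, the source $\nu(x-z)-\nu(-x-z)$ has potential $w(x-z)+w(-x-z)$. For large $|z|$ this is negative on $(X+z)\cup(-X-z)$. So we may assume that $\int\nu=0$.

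Suppose that the moments of order less than $j$ vanish, where $j\ge1$. Choose distinct points $z_1,\dots,z_I$ whose evaluations span the dual of the space of polynomials of degree at most $j$. Choose numbers $q_i$ such that

$$\sum_iq_iz_i^\beta=-I\int x^\beta\nu\,dx\qquad(|\beta|\le j).$$

Let $g=1_X/|X|$. For every $D>0$, the source $\sum_i(\nu+D^{-j}q_ig)(x-Dz_i)$ has zero moments of order at most $j$. For large $D$ its potential is negative on $\bigcup_i(X+Dz_i)$. Induction on $j$ completes the proof.

From now on, sources are $\mathbb R^N$-valued. Let $I_z$ be the unit cube with centre $z\in\mathbb Z^n$. Call a source *balanced* if its moments of order at most $m$ over each $I_z$ are zero. Write $[\,\cdot\,]_\alpha$ for the Hölder seminorm on $\mathbb R^n$, and put

$$\|h\|_*=\sum_{i<m}\|\nabla^ih\|_\infty+[h^\sharp]_{1/2}.$$

LEMMA 4. *If $\tau$ is balanced and $h=E*\tau$, then*

$$\|h\|_*\le C\|\tau\|_\infty,\qquad|\nabla^ih(x)|\le\frac{C\|\tau\|_\infty}{1+\operatorname{dist}(x,\operatorname{supp}\tau)}\quad(i<m),$$

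*where $C$ depends only on $L$.*

Proof. The $C^{m-1,1/2}$ norm of $E*(\tau1_{I_z})$ on the unit ball about $x$ is at most $C\|\tau\|_\infty(1+|x-z|)^{-n-1}$. For $|x-z|\le2n$, this follows from the properties of $E$ and $K$ listed above. For $|x-z|>2n$ and $i\le m$, subtract from $\nabla^iE(x-y)$ its Taylor polynomial of degree $m$ about $y=z$. The remainder is $O(|x-z|^{-n-1-i})$ on $I_z$, and the polynomial contributes nothing. Now sum over the cubes which meet $\operatorname{supp}\tau$.

LEMMA 5. *Let zero be the only harmonic row. Then there are positive constants $\theta<1$, $\eta$, $H$, $C_0$, depending only on $L$, with the following property. Let $u\in C^{m-1}(\mathbb R^n)$ vanish for $|x|\ge\rho$, where $\rho>0$, and satisfy*

$$\|Lu\|_\infty\le\eta,\qquad[u^\sharp]_{1/2}\le\eta,\qquad Lu=0\ \text{ where }|u^\sharp|>1.$$

*Then there is a function $\tilde u=u+\chi\cdot(E*\tau)$ such that*

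$$\|\tilde u-u\|_*\le C_0,\qquad\|L\tilde u\|_\infty\le C_0,\qquad L\tilde u=0\ \text{ where }|\tilde u^\sharp|>\theta .$$

*Here $\tau$ is balanced, is bounded by $C_0$, and vanishes for $|x|>\rho+\sqrt n$. The function $\chi$ is smooth with values in $[0,1]$, equals $1$ for $|x|\le\rho+H$, and vanishes for $|x|\ge\rho+H+1$.*

Proof. Consider pairs $(\nu,X)$, where $X$ is compact with non-empty interior, and $\nu$ is a source vanishing outside $X$ whose moments of order at most $m$ are zero. For each $c\in J$ with $|c|\le1$, some pair satisfies $|c+K*\nu|<1$ on $X$. If $|c|<1$, take $\nu=0$. If $|c|=1$, apply Lemma 3 to the row $\langle c,\cdot\rangle$. The resulting scalar source $\nu$ satisfies

$$|c+K*(t\nu b)|^2=1+2t\,k*\nu+O(t^2)<1\quad\text{on }X$$

for small $t>0$.

By compactness, there are a number $\gamma\in(0,\frac14)$ and a finite list of pairs such that, whenever $|c|\le1+\gamma$, one of the pairs satisfies

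$$|c+K*\nu|\le1-4\gamma\quad\text{on }X.\tag{5}$$

Replacing $(\nu,X)$ by $(\varepsilon^{-1}\nu(\cdot/\varepsilon),\varepsilon X)$ replaces $K*\nu$ by $(K*\nu)(\cdot/\varepsilon)$, and preserves (5). The moment conditions give $K*\nu=O(|x|^{-n-1})$. So, taking $\varepsilon$ small, we may assume that each $X$ lies in $I'=[-\frac14,\frac14]^n$, and that

$$\sum_{z\in\mathbb Z^n\setminus\{0\}}\ \max_\nu\ \max_{x\in I'}|K*\nu(x-z)|\le\gamma.\tag{6}$$

The list is now fixed. Take $\eta\le\gamma/n$; it will be reduced further below.

Consider the cubes $I_z$ on which $Lu$ is not almost everywhere zero. Each contains a point where $|u^\sharp|\le1$. Hence $|u^\sharp-u^\sharp(z)|\le\gamma$ on $I_z$, and $|u^\sharp(z)|\le1+\gamma$. Choose a pair satisfying (5) for $c=u^\sharp(z)$, and let $(\nu_z,X_z)$ be its translate by $z$. Let $\mu_z$ be the product of $1_{X_z}$ and a polynomial of degree at most $m$, chosen to have the same moments of order at most $m$ as $1_{I_z}Lu$. Since the list is finite, $\|\mu_z\|_\infty\le C\eta$. The sources

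$$\tau'=\sum\mu_z-Lu,\qquad\tau=\tau'+\sum\nu_z$$

are balanced, with $\|\tau'\|_\infty\le C\eta$ and $\|\tau\|_\infty\le C$. By Lemma 4, we can fix $\eta$ so that $|K*\tau'|\le\gamma$.

Put $h=E*\tau$ and $\theta=1-\gamma$. Then $L(u+h)=\sum(\mu_z+\nu_z)$ vanishes outside $\bigcup X_z$. On $X_z$, by (5) and (6),

$$|(u+h)^\sharp|\le|u^\sharp(z)+K*\nu_z|+|u^\sharp-u^\sharp(z)|+\sum_{z'\ne z}|K*\nu_{z'}|+|K*\tau'|\le\theta .$$

Take $\chi(x)=\chi_0(|x|-\rho-H)$, with a fixed cut-off function $\chi_0$ and $H>2\sqrt n$. Lemma 4 bounds $\|\chi h\|_*$. It also bounds $L\tilde u$, which differs from $Lu+\chi\tau$ only by terms containing derivatives of $h$ of order less than $m$. For $|x|\ge\rho+H$ it gives $|\tilde u^\sharp|\le C/H\le\theta$, when $H$ is large. So the set where $|\tilde u^\sharp|>\theta$ lies in $\{|x|<\rho+H\}\setminus\bigcup X_z$. There $L\tilde u=L(u+h)=0$.

THEOREM 1. *For a square homogeneous elliptic system $L$ of order $m$ with constant coefficients, the following are equivalent:*

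(a) *zero is the only harmonic row;*

(b) *each $u_0\in C_c^\infty(\mathbb R^n;\mathbb R^N)$ is a limit, in the sense of distributions, of quasi-solutions on $\mathbb R^n$ with compact support.*

*If (a) holds, the quasi-solutions may be taken in $C^{m-1,\alpha}$, where $\alpha>0$ depends only on $L$, and supported in any given open ball containing $\operatorname{supp}u_0$. For $m\ge2$ they may be taken to converge uniformly. In particular, (a) implies that $L$ does not have Radó's property. Condition (a) holds whenever $\det L$ has no real quadratic factor.*

REMARKS. If $n\ge3$ and $mN\ge4$, then (a) holds on a dense open subset of the elliptic operators. Indeed, the matrices $L$ whose determinant has a complex quadratic factor form an algebraic set. To see that it is proper, let $\Pi$ be a cyclic permutation matrix, and let $g_1,\dots,g_N$ be forms of degree $m$ in $\xi_1,\xi_2$ whose product has simple roots. The matrix $\operatorname{diag}(g_j)+\xi_3^m\Pi$ has determinant $\prod g_j\pm\xi_3^{mN}$, which is irreducible by Eisenstein's criterion.

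For $m=1$, let $\Omega$ be a component of $\{u\ne0\}$, where $u$ is a non-zero quasi-solution with compact support. Then $\Omega$ is a bounded domain carrying a non-zero solution which vanishes continuously on the whole boundary.

For $m\ge2$ one may instead assume the equation outside $\{u=0\}$, as in [8]. The construction does not make $u$ itself vanish on the exceptional set, and it does not settle that variant.

Proof. Let $\ell\ne0$ be harmonic, and let $u$ be a quasi-solution with compact support. The continuous function $w=\ell(\partial)u$ satisfies $Q(\partial)w=0$ on the bounded open set $\{w\ne0\}$. By the maximum principle, $w=0$. So every limit $u_0$ satisfies $\ell(\partial)u_0=0$, and (b) fails. Moreover, the least common denominator of $\ell L^{-1}$ is not constant, and it divides both $Q$ and $\det L$. As $Q$ is irreducible over $\mathbb R$, it divides $\det L$. This proves the last assertion.

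Now assume (a). Let $u_0\ne0$ vanish for $|x|\ge\rho_0$. Choose $\kappa\in(0,\frac12)$ with $(C_0+\eta)\kappa^{1/2}\le\eta\theta$. For small $\delta_0\in(0,1)$, put

$$a_j=\theta^j\|u_0^\sharp\|_\infty,\qquad\delta_j=\kappa^j\delta_0,\qquad\rho_{j+1}=\rho_j+(H+1)\delta_j .$$

We construct functions $u_j$, vanishing for $|x|\ge\rho_j$, such that

$$\|Lu_j\|_\infty\le\eta a_j\delta_j^{-1},\qquad[u_j^\sharp]_{1/2}\le\eta a_j\delta_j^{-1/2},\qquad Lu_j=0\ \text{ where }|u_j^\sharp|>a_j.\tag{7}$$

For $j=0$ this holds once $\delta_0$ is small enough. Given $u_j$, apply Lemma 5 to $a_j^{-1}\delta_j^{1-m}u_j(\delta_jx)$, and undo the scaling to obtain $u_{j+1}$. Then $\|Lu_{j+1}\|_\infty\le C_0a_j\delta_j^{-1}$, and $Lu_{j+1}=0$ where $|u_{j+1}^\sharp|>a_{j+1}$. Also

$$\|\nabla^i(u_{j+1}-u_j)\|_\infty\le C_0a_j\delta_j^{m-1-i}\quad(i<m),\qquad[u_{j+1}^\sharp-u_j^\sharp]_{1/2}\le C_0a_j\delta_j^{-1/2}.\tag{8}$$

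The choice of $\kappa$ now gives (7) for $j+1$.

Choose $\alpha\in(0,\frac12)$ with $\theta<\kappa^\alpha$. By (8), $[u_{j+1}^\sharp-u_j^\sharp]_\alpha\le2C_0a_j\delta_j^{-\alpha}$, and this is summable. So $u_j$ converges in $C^{m-1,\alpha}$ to a function $u$, which vanishes for $|x|\ge\rho_0+2(H+1)\delta_0$. On a compact subset of $\{u^\sharp\ne0\}$ we have $|u_j^\sharp|>a_j$ for all large $j$. By (7), $u$ is a quasi-solution.

It remains to show that $u\to u_0$ as $\delta_0\to0$. For $m\ge2$, (8) gives $\|u-u_0\|_\infty=O(\delta_0)$.

For $m=1$ the kernel $E$ is homogeneous, so $u_{j+1}-u_j=\chi_jh_j$, where $\chi_j$ is the rescaled cut-off and $h_j=E*\tau_j$. The source $\tau_j$ is supported in a fixed ball and bounded by $C_0a_j/\delta_j$. Its moments of order at most $1$ vanish on each cube of a grid of side $\delta_j$. For a test function $\phi$ we have $\int h_j\cdot\phi=\int\tau_j\cdot\Phi$, with a smooth $\Phi$ independent of $j$ and $\delta_0$. By Taylor's formula this integral is $O(a_j\delta_j)$. By Lemma 4,

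$$|h_j(x)|\le\frac{Ca_j\delta_j}{\delta_j+|x|-\rho_j}\qquad(|x|\ge\rho_j),$$

so $\int(1-\chi_j)h_j\cdot\phi=O(a_j\delta_j\log(2/\delta_j))$. Summing over $j$ gives $\int(u-u_0)\cdot\phi=O(\delta_0^{1/2})$. This proves (b).

For small $\delta_0$ we therefore have $u\ne0$. Since $u$ has compact support, $u=E*Lu$. Hence $Lu\neq0$.

## 2. Conditions for removability

Harmonic rows are the only obstruction in Theorem 1, and enough of them restore Radó's property. The truncation argument which shows this is standard. Together with Theorem 1 it gives a complete answer for a single equation.

THEOREM 2. *Suppose that each row of the matrix $L(\xi)$ is a real linear combination of products $\xi_i\ell(\xi)$, with $\ell$ harmonic. Then $L$ has Radó's property.*

Proof. Let $u$ be a quasi-solution on $U$, let $\ell$ be harmonic, and put $w=\ell(\partial)u$. Then $w$ is continuous. Where $w\ne0$, it is smooth and satisfies $Q(\partial)w=0$. The function $w_\varepsilon=(|w|-\varepsilon)_+\operatorname{sgn}w$ is locally Lipschitz. For $\zeta\in C_c^\infty(U)$, testing the equation with $\zeta^2w_\varepsilon$ gives

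$$\int\zeta^2|\nabla w_\varepsilon|^2\le C\int|\nabla\zeta|^2w^2 .$$

Letting $\varepsilon\to0$, we find that $w\in W^{1,2}_{\rm loc}(U)$. Consequently $\nabla w=0$ almost everywhere on $\{w=0\}$, which contains $\{u^\sharp=0\}$.

Each component of $Lu$ is a combination of first derivatives of such functions $w$. So $Lu$ is in $L^2_{\rm loc}$, and vanishes almost everywhere on $\{u^\sharp=0\}$. It vanishes on the complement by hypothesis.

REMARK. Theorem 2 covers systems of Dirac type, for which every row is harmonic. It also covers the Lamé system, which is expressed by first derivatives of the harmonic functions $\operatorname{div}u$ and $\partial_iu_j-\partial_ju_i$. Systems which satisfy neither its hypothesis nor (a) are not decided here.

THEOREM 3. *Let $P$ be a form of degree $m\geq1$ in $n\ge3$ variables, with real or complex coefficients and no non-trivial real zero. Then $P(\partial)$ has Radó's property, in the sense of Definition 1, if and only if $P$ is divisible by a real quadratic form.*

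Proof. Let $P=QP_1$, with $Q$ real and quadratic. Then $Q$ is definite, and we may take it positive. The real and imaginary parts of $\partial_iP_1(\partial)u$ define harmonic rows, and $P(\partial)u$ is a combination of their first derivatives. So Theorem 2 applies.

Conversely, suppose that $P$ has no real quadratic factor. For real $P$ acting on real functions, apply Theorem 1 with $N=1$. For complex functions, the associated real system has determinant $P\bar P$. A real quadratic factor of $P\bar P$ would be definite, of rank at least $3$, and hence irreducible over $\mathbb C$. It would divide $P$ or $\bar P$, and therefore both. So Theorem 1 applies again.

The next result shows that the exponent $\alpha$ in Theorem 1 cannot be arbitrary. It weakens the Lipschitz hypothesis mentioned in Section 1. The proof uses Widman's hole-filling device [11].

THEOREM 4. *For each square homogeneous elliptic system $L$ of order $m$ with constant coefficients there is $\alpha_1<1$ such that, for $\alpha_1<\alpha\le1$, every quasi-solution of class $C^{m-1,\alpha}_{\rm loc}$ is a solution.*

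Proof. Put $f=u^\sharp$. Where $f\ne0$, it satisfies a first order system $Af=0$. This consists of the relations $\partial_if_{\beta+e_j}=\partial_jf_{\beta+e_i}$ for $|\beta|=m-2$, together with $Lu=0$ written in terms of $f$. If $\xi\ne0$ is real and $A(\xi)c=0$, the first relations give $c_\beta=\xi^\beta a$ for some vector $a$. Then $L(\xi)a=0$, so $c=0$. By Plancherel's theorem, $\|\nabla g\|_2\le C\|Ag\|_2$ for every Lipschitz $J$-valued function $g$ with compact support.

Fix $\zeta\in C_c^\infty(U)$, and put

$$G(\lambda)=\int_{|f|>\lambda}\zeta^2|\nabla f|^2,\qquad f_\lambda=\min\{1,(|f|/\lambda-1)_+\}\,f .$$

The function $f_\lambda$ is locally Lipschitz. It vanishes where $|f|\le\lambda$ and equals $f$ where $|f|>2\lambda$. In between, $|\nabla f_\lambda|\le3|\nabla f|$. Taking $g=\zeta f_\lambda$ gives

$$G(2\lambda)\le C_1\big(G(\lambda)-G(2\lambda)\big)+C_2,$$

where $C_1$ depends only on $L$, and $C_2$ is independent of $\lambda$. With $\sigma=C_1/(C_1+1)<1$, iteration yields

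$$G(\lambda)\le\sigma^jG(2^{-j}\lambda)+C_2\qquad(j=1,2,\dots).\tag{9}$$

Let $\lambda$ be small, $x\in\operatorname{supp}\zeta$ and $|f(x)|>\lambda$. By Hölder continuity, $f$ has no zero in a ball of radius $r=c\lambda^{1/\alpha}$ about $x$. The interior estimate for solutions then gives $|\nabla f(x)|\le Cr^{\alpha-1}$. Hence $G(\lambda)\le C\lambda^{-2(1-\alpha)/\alpha}$.

Define $\alpha_1$ by $\sigma\,4^{(1-\alpha_1)/\alpha_1}=1$. For $\alpha>\alpha_1$, letting $j\to\infty$ in (9) gives $G(\lambda)\le C_2$. Since $f_\lambda\to f$ uniformly as $\lambda\to0$, it follows that $f\in W^{1,2}_{\rm loc}$. As in Theorem 2, $Lu$ is then an $L^2_{\rm loc}$ function which vanishes almost everywhere.

## 3. Some applications

Consider first the system

$$(\partial_1+i\partial_2)f=c\,\partial_3g,\qquad(\partial_1-i\partial_2)g=-\partial_3f\tag{10}$$

for two complex functions on $\mathbb R^3$, where $c\in\mathbb C\setminus(-\infty,0]$. Its complex determinant is $P_c=\xi_1^2+\xi_2^2+c\xi_3^2$, so it is elliptic. For $c>0$ every row is harmonic, and Radó's theorem holds by Theorem 2. For non-real $c$ the real determinant is $P_cP_{\bar c}$. Both factors are irreducible over $\mathbb C$, and neither is a multiple of a real form. By Theorem 1, there is a non-zero Hölder continuous pair $(f,g)$, with compact support, which satisfies (10) at every point where it is not zero. Thus Radó's theorem for the Dirac operator, which is the case $c=1$, is lost under arbitrarily small changes in one constant coefficient.

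Rotational invariance does not prevent this. Let $S_1,S_2,S_3$ be the spin matrices of the irreducible representation of $SU(2)$ with spin $j\in\{\frac12,\frac32,\dots\}$, and let $L(\xi)=\sum S_i\xi_i$. Its eigenvalues are $-j|\xi|,\dots,j|\xi|$, so it is elliptic, and its determinant is a multiple of a power of $|\xi|^2$. The harmonic rows are therefore the functionals $\operatorname{Re}(\ell u)$, with $\ell$ complex, for which $|\xi|^2\ell L^{-1}$ is polynomial. These $\ell$ form an invariant subspace, which must be zero or the whole space. In the second case $|\xi|^2L^{-1}$ is linear in $\xi$ and equivariant. It is then a multiple of $L$, since spin $1$ occurs only once in the space of matrices. So $L^2$ is scalar, and $j=\frac12$. By Theorems 1 and 2, Radó's theorem holds for spin $\frac12$ and fails for spins $\frac32,\frac52,\dots$.

Finally, return to the calculus of variations. Let $I$ be a closed ball in $\mathbb R^n$, with $n\ge3$, and let $0<\varepsilon\le1$. For $y=(y^1,y^2):I\to\mathbb R^2$, write $y^a_i=\partial_iy^a$, and put

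$$F(y')=|y'|^2+\varepsilon\big\{y^1_3(y^1_1+y^2_2)+y^2_3(y^1_2-y^2_1)\big\}.$$

The expression in braces has modulus at most $|y'|^2/\sqrt2$, so $F$ is a positive definite quadratic form. Among $C^1$ functions vanishing on $\partial I$, the only stationary point of $\int_IF(y')\,dx$ is $y=0$. The Euler-Lagrange equation $\operatorname{div}F_{y'}=0$ is $Ly=0$, where

$$L(\xi)=|\xi|^2\begin{pmatrix}1&0\\0&1\end{pmatrix}+\varepsilon\xi_3\begin{pmatrix}\xi_1&\xi_2\\\xi_2&-\xi_1\end{pmatrix}.$$

On the span of the first three coordinates, $\det L=P_cP_{\bar c}$, with $|c|=1$ and $\operatorname{Re}c=1-\frac12\varepsilon^2$. A real quadratic factor of $\det L$ would restrict to one of $P_cP_{\bar c}$. Since $c$ is not real, there is none.

By Theorem 1, every continuous $\mathbb R^2$-valued function on $I$ which vanishes on $\partial I$ is a uniform limit of functions $y\in C^{1,\alpha}$ which vanish near $\partial I$ and satisfy

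$$\operatorname{div}F_{y'}=0\quad\text{at every point where }y'\ne0 .$$

None of these, apart from $y=0$, is stationary. When $\varepsilon=0$, Theorem 2 shows that $y=0$ is the only such function. So the thin exceptional set of [2, Theorem 3] may be replaced by the critical set for the Dirichlet integral. For vector-valued $y$ in three or more variables, this replacement fails for strictly convex quadratic integrands arbitrarily close to it.
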